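# Agnostic Interactive Imitation Learning: Optimal Exponents for Oracle Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many calls to an offline classification oracle are needed for agnostic interactive imitation learning. Given samples from a covering distribution with smoothness $\sigma$, the MFTPL-P algorithm of Li and Zhang (2024) reaches average regret $\alpha$ with a number of calls that scales as $\sigma^{-1}\alpha^{-4}$. We determine how far these exponents can be lowered by learners that, like MFTPL-P, act with mixtures of base policies. Up to logarithmic factors and a polynomial in the logarithm of the class size, the answer is
$$\sigma^{-1/2}\alpha^{-5/2}.$$
The lower bound allows unlimited expert annotations and unlimited computation between calls. It separates imitation learning from smoothed online learning, where the exponent of $1/\alpha$ is $2$. The matching algorithm keeps and reweights every policy it trains. Its analysis rests on a new isolation lemma for logistic perturbations.

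## 1 Introduction

Imitation learning (IL) trains a sequential decision maker from the actions of an expert. A policy fitted to the expert's own trajectories can drift into unfamiliar states. Interactive IL therefore lets the learner run its policy and have the expert annotate the states it reaches (Ross et al., 2011). In the agnostic setting, the expert need not belong to the learner's policy class, and the goal is small regret against that class.

Policy classes are usually too large to enumerate, so algorithms access them through an offline classification oracle. Each call is a full supervised training run. Li and Zhang (2024) gave an oracle-efficient algorithm, MFTPL-P, for any class of $B$ policies over $A$ actions. It uses samples from a distribution with respect to which the state visitation distributions are $\sigma$-smooth. Their bound for average regret $\alpha$ is $\tilde O\big(A^2(\ln B)^2/(\sigma\alpha^4)\big)$ calls.

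Smoothed online binary classification needs only $\tilde O\big(\ln B/(\sqrt\sigma\alpha^2)\big)$ calls (Haghtalab et al., 2022). The difference is that in IL the state distribution reacts to the deployed policy. MFTPL-P handles this by training a large ensemble from scratch in every round. This leads to our main question: *how many of these training runs are necessary?*

We make two contributions:

- We prove a lower bound of $\tilde\Omega\big(\sqrt{\ln B}/(\sqrt\sigma\,\alpha^{5/2})\big)$ calls for every learner that acts within the mixed policy class. It holds when $\ln B$ is an arbitrarily small power of $1/(\alpha\sigma)$. Hence no polynomial factor in $\ln B$ can compensate for smaller exponents.

- We attain both exponents with an algorithm that makes $\tilde O\big((\ln B)^2/(\sqrt\sigma\,\alpha^{5/2})\big)$ calls, for any number of actions. It works under the same assumptions as MFTPL-P, but uses more expert annotations.

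## 2 Related Work

**Imitation Learning with Classification Oracles.** Ross et al. (2011) reduced interactive IL to online learning. Li and Zhang (2022) showed that an MDP can force linear regret on learners that deploy one base policy per round. They introduced the mixed policy class and gave oracle-efficient algorithms under a separator assumption. Li and Zhang (2024) replaced that assumption with coverage. To our knowledge, their quartic bound is the best previously known in their setting.

**Oracle Lower Bounds in Online Learning.** Hazan and Koren (2016) and Haghtalab et al. (2022) prove lower bounds on running time. Attias et al. (2025) study tradeoffs between mistakes and oracle calls. Wu (2026) shows that polynomially many calls cannot recover the mistake bound of halving in transductive prediction. We use Wu's theorem as a black box, and convert each forced mistake into $\tilde\Omega(\alpha^{-2})$ forced calls.

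**Projection-free Online Optimization.** Aggarwal (2026) proves that dimension-free online convex optimization needs $\Theta(\alpha^{-4})$ linear optimization calls. We borrow two ideas from that work. First, a learner that is always feasible must stay in the hull of the oracle's replies. Second, taking a product with a simplex makes every adjustment cost many replies. The hard set there has $\exp(\Omega(\alpha^{-2}))$ vertices, so it does not exclude a bound of $\mathrm{poly}(\ln B)/\alpha^2$. Its losses also change with time, whereas our environment is one fixed MDP.

**Isolation and Stability.** The isolation lemma of Mulmuley et al. (1987) bounds the probability of a tie in terms of the number of random weights. Ours is logarithmic in that number, and holds conditionally on the winner. Block et al. (2022) also condition on the winner, for Gaussian perturbations. Our proof combines subsampling in the style of Valiant and Vazirani (1986) with an entropy argument inspired by Paturi et al. (1999).

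## 3 Preliminaries

**Basic notations.** We write $[N]=\{1,\dots,N\}$ and $x_+=\max(x,0)$. The symbol $I(\cdot)$ is an indicator, and $\Delta(\mathcal E)$ is the set of distributions on $\mathcal E$. In our bounds, $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $\ln B$, $1/\sigma$, $1/\alpha$ and the inverse failure probability.

**MDPs and policies.** We consider a finite layered MDP with states $\mathcal S$, actions $\mathcal A$ and horizon $H$. The expert $\pi^{\exp}$ is deterministic. For a policy $\pi$, let $d_\pi$ be the law of the state at a uniformly random step, and let $J(\pi)$ be the expected total cost. The base class $\mathcal B$ contains at most $B$ deterministic policies, where $B\ge3$. The mixed class $\Pi_{\mathcal B}$ consists of the policies
$$\pi_u(a\mid s)=\sum_{h\in\mathcal B}u_h\,I(h(s)=a),\qquad u\in\Delta(\mathcal B).$$

**Reduction to online learning.** For policies $\pi_1,\dots,\pi_N$, define
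$$F_n(\pi)=\Pr_{s\sim d_{\pi_n},\,a\sim\pi(\cdot\mid s)}\big(a\ne\pi^{\exp}(s)\big),\qquad \mathrm{Reg}(N)=\sum_{n}F_n(\pi_n)-\min_{h\in\mathcal B}\sum_nF_n(h).$$
The MDP and expert are $\mu$-recoverable if one deviation from the expert raises its cost-to-go by at most $\mu$. In that case, a uniformly random policy $\hat\pi$ from the sequence satisfies (Ross et al., 2011)
$$J(\hat\pi)-J(\pi^{\exp})\le \frac{\mu H}{N}\min_{h\in\mathcal B}\sum_nF_n(h)+\mathrm{EstGap},\qquad \mathrm{EstGap}=\frac{\mu H\,\mathrm{Reg}(N)}N.\tag{1}$$
Thus $\mathrm{EstGap}\le\epsilon$ means average regret at most $\alpha=\epsilon/(\mu H)$.

**Access model.** An *instance* is an MDP, an expert and a base class, together with an oracle and a distribution satisfying the two assumptions of Li and Zhang (2024).

**Assumption 1 (Oracle).** Given a finite multiset $D$ of state-action pairs, the oracle returns some $h\in\mathcal B$ minimizing $\sum_{(s,a)\in D}I(h(s)\ne a)$.

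**Assumption 2 (Coverage).** The learner can sample from $d_0\in\Delta(\mathcal S)$. For every $\pi\in\Pi_{\mathcal B}$, the distribution $d_\pi$ is $\sigma$-smooth, meaning $d_\pi\le d_0/\sigma$.

A learner knows $\mathcal S,\mathcal A,H,B,\sigma,\alpha$. It sees $\mathcal B$ only through the oracle, which reveals each returned policy in full. It may randomize, roll out policies, sample from $d_0$, and query the expert at any state.

**Definition 1.** A *mixture learner* is one that, on every instance, almost surely rolls out and outputs only policies in $\Pi_{\mathcal B}$. It has *budget* $(Q,L)$ if it makes at most $Q$ oracle calls and $L$ rollouts. Annotations, samples from $d_0$, and the length $N$ of the output sequence are unrestricted.

These are the learners whose state distributions Assumption 2 controls. They include MFTPL-P and Bootstrap-DAgger (Li and Zhang, 2024).

## 4 Oracle Complexity of Imitation Learning: A Lower Bound

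We start from transductive prediction. An unknown class $\mathcal H\subseteq\{\pm1\}^T$ contains an unknown target $f^\star$. For $i=1,\dots,T$, a predictor guesses $f_i^\star$ and then observes it. At any time it may submit $w\in\mathbb R^T$ and receive the lexicographically first maximizer of $\langle w,f\rangle$ over $\mathcal H$.

**Theorem 2 (Wu, 2026, Theorem 1.1).** For every $\beta\in(0,1)$ there is $c_\beta>0$ such that the following holds for every fixed $C>0$ and all sufficiently large $T$. For every randomized predictor that makes at most $T^C$ queries, there are a class $\mathcal H$ of size $2^{\lfloor T^\beta\rfloor}$ and a target $f^\star\in\mathcal H$ on which its expected number of mistakes is at least $c_\beta\sqrt{T\lfloor T^\beta\rfloor}$.

We embed this problem in an MDP that first tests the deployed mixture. If the mixture relies on few policies, the MDP moves to a state where they happen to be biased. Otherwise it finds the first position at which the mixture is inaccurate, and moves there with probability $\Theta(\alpha)$.

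Coverage leaves room for $T\approx1/(\alpha\sigma)$ positions. By Theorem 2, the learner must find new policies roughly $\sqrt T$ times. The test makes it pay about $\alpha^{-2}$ calls each time. This gives the following theorem, proved in Appendix A.

**Theorem 3.** For every $\beta\in(0,1)$ there are $c,\alpha_0>0$ with the following property. Let $\alpha\le\alpha_0$, $\sigma\le1/8$, $L\ge1$ and $\ln B=(\alpha\sigma)^{-\beta}$. Consider any mixture learner with budget $(Q,L)$, where
$$Q\le\frac{c\,\sqrt{\ln B}}{\sqrt\sigma\,\alpha^{5/2}\ln(1/(\alpha\sigma))}.$$
There is an instance on which $\mathrm{Reg}(N)>\alpha N$ with probability at least $1/2$. It has two actions and $\mu=1$. Its horizon and number of states are polynomial in $1/\alpha$, $1/\sigma$ and $\ln(2L)$.

On these instances (1) holds with equality, so the lower bound also applies to the resulting guarantee on expected cost.

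**Corollary 4.** Suppose that for all $B,\sigma,\alpha$, some mixture learner achieves $\mathrm{Reg}(N)\le\alpha N$ with probability at least $2/3$ on every two-action instance. Suppose its budget has finite $L=L(B,\sigma,\alpha)$ and $Q=O\big((\ln B)^{p_0}\sigma^{-p_1}\alpha^{-p_2}\big)$. Then $p_1\ge1/2$ and $p_2\ge5/2$.

## 5 Attaining the Exponents: Algorithm and Analysis for General Policy Classes

**Challenges in applying existing approaches.** Follow the Lazy Leader (Kalai and Vempala, 2005) saves oracle calls by keeping its perturbation. Its analysis needs losses that are independent of that perturbation, and an MDP can react to it. Frank–Wolfe methods tolerate such reactions, but their guarantees use only Euclidean geometry, where the quartic rate is optimal (Aggarwal, 2026).

We propose *Pooled Follow the Perturbed Leader* (Algorithm 1). Each phase trains only $\tilde O(1/\alpha)$ new perturbed leaders and adds them to a permanent pool. The learner then runs Hedge (Freund and Schapire, 1997) over the pool, which needs no oracle calls.

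---

**Algorithm 1: Pooled FTPL**

**Input:** number of anchors $m$, step size $\eta$, number of phases $M$, calls per phase $E$, rounds per phase $K$.

1. Draw anchors $\tilde s_1,\dots,\tilde s_m\sim d_0$. Set $D=\emptyset$ and $P=\emptyset$.
2. For each phase $t=1,\dots,M$:
   - Repeat $E$ times: draw independent standard logistic variables $(\xi_{i,a})_{i\in[m],a\in\mathcal A}$, and add to $P$ a maximizer over $\mathcal B$ of
   $$\frac\eta K\sum_{(s,a)\in D}I(h(s)=a)+\sum_{i=1}^m\xi_{i,h(\tilde s_i)}.$$
   - Run a fresh copy of Hedge over $P$ for $K$ rounds, with learning rate $\sqrt{8\ln B/K}$. In each round $n$, roll out its mixture $\pi_n$, annotate one state drawn from $d_{\pi_n}$, and update on the 0-1 loss.
   - Add these $K$ annotated examples to $D$.
3. Return $\pi_1,\dots,\pi_N$, where $N=MK$.

---

Each maximization takes one call to the oracle of Assumption 1, after the rounding described in Appendix B.1.

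Old pool members stay useful while the perturbed leader keeps the same actions on the anchors. We show that these actions change at a rate controlled by the leader's absolute gain or loss against the pool. Losses reduce the regret, and gains are small unless the leader has changed recently. Balancing the two effects gives the following theorem, proved in Appendix B.

**Theorem 5.** Let $\alpha,\delta\in(0,1)$. With the parameters in Appendix B.1, Algorithm 1 is a mixture learner that achieves $\mathrm{Reg}(N)\le\alpha N$ with probability at least $1-\delta$ on every instance. It makes
$$\tilde O\left(\frac{(\ln B)^2}{\sqrt\sigma\,\alpha^{5/2}}\right)$$
oracle calls. It uses $N=\tilde O\big((\ln B)^3/(\sqrt\sigma\,\alpha^{7/2})\big)$ rollouts and annotations.

In particular, $\mathrm{EstGap}\le\epsilon$ can be achieved with $\tilde O\big((\mu H/\epsilon)^{5/2}(\ln B)^2/\sqrt\sigma\big)$ calls. Table 1 compares the exponents.

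*Table 1: Oracle calls for average regret $\alpha$, omitting logarithms and polynomial factors in $A$ and $\ln B$.*

| Result | Calls | Remarks |
|---|---|---|
| MFTPL-P (Li and Zhang, 2024) | $\sigma^{-1}\alpha^{-4}$ | Upper bound |
| Pooled FTPL (this work) | $\sigma^{-1/2}\alpha^{-5/2}$ | Upper bound |
| Corollary 4 (this work) | $\sigma^{-1/2}\alpha^{-5/2}$ | Lower bound, all mixture learners |
| Haghtalab et al. (2022) | $\sigma^{-1/2}\alpha^{-2}$ | Upper bound, smoothed online learning |

## 6 Conclusion

For mixture learners under coverage, the exponents in the oracle complexity of MFTPL-P can be lowered to $\sigma^{-1/2}\alpha^{-5/2}$ and no further.

Several questions remain. Our bounds differ in the power of $\ln B$. We do not know whether the optimal exponents can be attained with as few annotations as MFTPL-P uses. Finally, the lower bound uses a polynomially long horizon, and it does not cover policies outside $\Pi_{\mathcal B}$, such as step-dependent mixtures.

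## A Proofs for Section 4

### A.1 Notations and the hard instance

Throughout, $\alpha$ is sufficiently small in terms of $\beta$. Set
$$T=\Big\lfloor\frac1{192\alpha\sigma}\Big\rfloor,\qquad k=\lceil\alpha^{-2}\rceil,\qquad r=\Big\lceil\alpha^{-4}\ln\frac{16L(T+1)}\alpha\Big\rceil,$$
$$t_0=(T+2)r,\qquad H=6(2r+1)t_0.$$
Let $Z$ be a multiset of $O(k^2)$ vectors in $\{\pm1\}^k$ such that a uniform $z\in Z$ has four-wise independent uniform coordinates (Alon et al., 1986). For every $v\in\mathbb R^k$,
$$\mathbb E\langle v,z\rangle^2=\|v\|_2^2,\qquad \|v\|_2/2\le\mathbb E|\langle v,z\rangle|\le\|v\|_2.\tag{2}$$
The lower bound follows from $\mathbb E\langle v,z\rangle^4\le3\|v\|_2^4$ and Hölder's inequality.

**Policy class.** Fix any $\mathcal H\subseteq\{\pm1\}^T$ of size $2^{\lfloor T^\beta\rfloor}$ and any $f^\star\in\mathcal H$. The actions are $\pm1$. Every state *displays* a position $i\in[T]$, a vector $z\in Z$, or the symbol $\bot$.

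Let $\mathcal B=\mathcal H\times[k]$. The policy $(f,j)$ plays $f_i$ when $i$ is displayed, $z_j$ when $z$ is displayed, and $+1$ at $\bot$. We have $\ln|\mathcal B|\le T^\beta\ln2+\ln k\le\ln B$. The oracle returns the lexicographically first minimizer.

For a mixture $\pi$, let $v\in\Delta([k])$ be its marginal on $j$. Its mean action at $z$ is $\langle v,z\rangle$. Let $e_i$ be its probability of playing $-f_i^\star$ at position $i$.

**Dynamics.** An episode starts in part 1.

1. *Spread test.* Repeat $r$ times: draw a uniform $z\in Z$, display it twice, and multiply the two actions. If the average product exceeds $512\alpha^2$, go to part 2. Otherwise go to part 3.
2. *Bias search.* Draw a uniform $z\in Z$ and display it $r$ times. Let $\hat a$ be the average action. Enter the absorbing state $(z,y)$, where $y=-1$ if $\hat a\ge0$ and $y=+1$ otherwise.
3. *Scan.* For $i=1,\dots,T$, display $i$ for $r$ steps. Stop if more than $3r/16$ of these actions differ from $f_i^\star$. On stopping, enter the absorbing state $(i,f_i^\star)$ with probability $24\alpha$, and the absorbing state $\bot$ otherwise. If the scan never stops, enter $\bot$.

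The states used in these parts are *transient*, and they lie in the first $t_0$ layers. Each records the step, the part, the display, the previous action, and the current sum of products or actions. Every layer also contains a copy of $\bot$ and of $(x,y)$ for all $x\in[T]\cup Z$ and $y\in\{\pm1\}$. The state $(x,y)$ displays $x$.

**Expert and costs.** The expert plays $y$ at $(x,y)$ and $+1$ elsewhere. The cost is $I(a\ne\pi^{\exp}(s))$. Hence $\mu=1$, and (1) is an equality.

**Covering distribution.** Give a transient state weight $1/|Z|$ if it displays a vector, and weight $1$ otherwise. The distribution $d_0$ puts mass $1/4$ on the transient states, in proportion to weight. It also spreads mass $1/4$ uniformly over each of the three absorbing families $(z,y)$, $(i,y)$ and $\bot$.

The state space, expert, costs and $d_0$ do not depend on $(\mathcal H,f^\star)$.

### A.2 Proof of Theorem 3

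The proof has three stages.

- **At stage 1**, we verify coverage and show that the learner can only mix oracle replies.
- **At stage 2**, we show that low regret requires a mixture that is accurate at every position.
- **At stage 3**, we turn a learner that finds such a mixture with few calls into a predictor with few mistakes.

#### A.2.1 Proof for Stage 1

**Lemma 6.** Every policy $\pi$ satisfies $d_\pi\le d_0/\sigma$.

*Proof.* Each vector is drawn uniformly and independently of the past. So a transient state is visited with probability at most its weight. In each layer there are at most $3\cdot2\cdot(2r+1)$ choices of part, previous action and sum. During the scan, the step determines the position. The total weight is therefore at most $H$, which gives $d_\pi\le4d_0$ on transient states.

At copies of $(z,y)$, $(i,y)$ and $\bot$, the value of $d_\pi$ is at most $1/(|Z|H)$, $24\alpha/H$ and $1/H$, respectively. The values of $d_0$ are $1/(8|Z|H)$, $1/(8TH)$ and $1/(4H)$. The ratios are at most $8$, $192\alpha T$ and $4$, and none exceeds $1/\sigma$. ∎

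The next argument follows Aggarwal (2026).

**Lemma 7.** Almost surely, every policy that a mixture learner rolls out or outputs on this instance is a mixture of replies it has already received.

*Proof.* Replacing $\mathcal B$ by a nonempty subset $P$, with the same tie-breaking order, gives another instance. Run the learner on all of these finitely many instances with the same randomness. Discard the null set on which some run leaves its mixed class.

Consider a moment in the run on $\mathcal B$, and any nonempty $P$ containing the replies so far. The run on $P$ is identical up to that moment, so the current policy lies in $\Pi_P$. At least one reply has been received, since otherwise this policy would equal every member of $\mathcal B$. Now take $P$ to be the set of replies. ∎

#### A.2.2 Proof for Stage 2

Call a rollout *accurate* if the average in part 1 is within $256\alpha^2$ of $\|v\|_2^2$, and every error fraction computed in part 3 is within $1/16$ of $e_i$. By (2) and Hoeffding's inequality, a rollout is inaccurate with probability at most
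$$2(T+1)e^{-r\alpha^4}\le\alpha/(8L).$$
An accurate rollout has the following properties:

- If it enters part 2, then $\|v\|_2\ge16\alpha$.
- If it enters part 3, then $\|v\|_2\le32\alpha$.
- If its scan passes position $i$, then $e_i\le1/4$.
- If its scan stops at position $i$, then $e_i\ge1/8$.

Call a mixture *good* if $e_i\le1/4$ for all $i\in[T]$.

**Lemma 8.** If $\pi_1,\dots,\pi_N\in\Pi_{\mathcal B}$ satisfy $\mathrm{Reg}(N)\le\alpha N$, then some $\pi_n$ is good.

*Proof.* Let $\pi^\star$ be the uniform mixture of the policies $(f^\star,j)$, $j\in[k]$. Its mean action at $z$ is $\bar z=k^{-1}\sum_jz_j$. Fix a mixture $\pi$ that is not good. Let $X(s)\in[-1,1]$ be the expected 0-1 loss of $\pi$ at $s$ minus that of $\pi^\star$. Let $s_\infty$ be the absorbing state reached by $\pi$.

Condition on accurate test outcomes. If part 2 is entered, then $X(s_\infty)=y(\bar z-\langle v,z\rangle)/2$. Since $-y\hat a=|\hat a|$, we have
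$$-y\langle v,z\rangle\ge|\langle v,z\rangle|-2|\hat a-\langle v,z\rangle|.$$
Part 2 uses fresh randomness. By (2), the conditional mean of $X(s_\infty)$ is at least
$$\frac12\left(\frac{\|v\|_2}2-\frac2{\sqrt r}-\frac1{\sqrt k}\right)\ge\frac{8\alpha-\alpha-\alpha}2=3\alpha.$$
If part 3 is entered, the scan stops, because $\pi$ is not good. The conditional mean is then $24\alpha e_i\ge3\alpha$.

Allowing for inaccurate rollouts, $\mathbb EX(s_\infty)\ge3\alpha-\alpha/4$. Every step after $t_0$ is spent in a copy of $s_\infty$. Therefore
$$\mathbb E_{s\sim d_\pi}X(s)\ge3\alpha-\alpha/4-2t_0/H>2\alpha.$$
If no $\pi_n$ were good, we would have $\mathrm{Reg}(N)\ge\sum_n\big(F_n(\pi_n)-F_n(\pi^\star)\big)>2\alpha N$. ∎

#### A.2.3 Proof for Stage 3

We use Weighted Majority (Littlestone and Warmuth, 1994). It starts with unit weights on a list of candidates and predicts by weighted vote. After each of its own mistakes, it halves the weights of the candidates that were wrong.

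**Lemma 9.** Suppose there are at most $Q$ candidates, and some distribution over them errs with probability at most $2/7$ at every position presented. Then Weighted Majority makes at most $8\log_2Q$ mistakes.

*Proof.* After $x$ mistakes, the total weight is at most $Q(3/4)^x$. By averaging, some candidate was wrong in at most $2x/7$ of these rounds. Its weight is at least $2^{-2x/7}$. The claim follows because $\log_2(4/3)-2/7>1/8$. ∎

*Proof of Theorem 3.* Suppose that a learner within the stated budget achieves $\mathrm{Reg}(N)\le\alpha N$ with probability greater than $1/2$, for every $(\mathcal H,f^\star)$. We may assume $Q\ge2$. We construct a transductive predictor that simulates this learner.

**Simulation.** The objective of an oracle call is an affine function of $f$ plus a known function of $j$. So the call can be answered with one query to $\mathcal H$. Expert queries and samples from $d_0$ need no knowledge of $(\mathcal H,f^\star)$.

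A rollout needs $f^\star_i$ only after its scan has passed all earlier positions. If that label is still unknown, the predictor guesses it and then observes it. The simulation is therefore exact, and it uncovers the labels in order.

**Predictions.** Let $q=\lfloor(256\alpha)^{-2}\rfloor$. Divide the simulation into epochs, starting a new one after every $q$-th oracle call. In each epoch, predict with a fresh copy of Weighted Majority. Its candidates are the replies received *before* the epoch; if there are none, guess arbitrarily. When the learner halts, predict the remaining labels with one more copy, using all replies as candidates.

**Mistakes in a successful simulation.** Call the simulation *successful* if every rollout is accurate and some output is good. By Lemma 8, this has probability at least $1/2-\alpha/8\ge1/4$.

In a successful simulation, consider an epoch in which some prediction is made. Let $i$ be the last position predicted in it. Let $\pi$ be the policy whose rollout caused that prediction. Its scan passed all earlier positions, so $e_{i'}\le1/4$ for every $i'<i$.

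By Lemma 7, $\pi$ is a mixture of replies. Fewer than $q$ of them arrived during the current epoch, and these involve at most $q$ indices $j$. By Cauchy–Schwarz, their total weight is at most
$$\sqrt q\,\|v\|_2\le32\alpha\sqrt q\le1/8.$$
Remove them and renormalize. The result is a distribution over this epoch's candidates with error at most $(1/4)/(7/8)=2/7$ at every $i'<i$. By Lemma 9, the epoch contains at most $1+8\log_2Q$ mistakes.

Lemma 9 also applies to the final copy, because some output is a good mixture of replies. So a successful simulation makes at most
$$M_0=(Q/q+2)(1+8\log_2Q)$$
mistakes.

**Restarts.** Whenever a simulation exceeds $M_0$ mistakes, abandon it and start another with fresh randomness. Keep the labels already observed. Knowing these labels does not change the law of the simulated interaction. Each attempt therefore finishes the sequence with conditional probability at least $1/4$. The expected total number of mistakes is at most $4(M_0+1)$.

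Every abandoned attempt uncovers a label, so there are at most $T+1$ attempts. Taking $c\le1$ gives $Q\le(\alpha\sigma)^{-3}$. The predictor thus makes at most $(T+1)Q\le T^5$ queries. Theorem 2 now yields
$$4(M_0+1)\ge c_\beta\sqrt{T\lfloor T^\beta\rfloor}.$$
Since $\log_2Q=O(\ln T)$, it follows that
$$Q=\Omega\left(\frac{c_\beta\,q\,T^{(1+\beta)/2}}{\ln T}\right)=\Omega\left(\frac{c_\beta\sqrt{\ln B}}{\sqrt\sigma\,\alpha^{5/2}\ln(1/(\alpha\sigma))}\right).$$
This is a contradiction for small enough $c$. ∎

*Proof of Corollary 4.* Apply Theorem 3 with $\sigma=1/8$ and $\alpha\to0$ to get $p_0\beta+p_2\ge5/2$. Apply it with $\alpha=\alpha_0$ and $\sigma\to0$ to get $p_0\beta+p_1\ge1/2$. Let $\beta\to0$. ∎

## B Proofs for Section 5

### B.1 Notations and parameters

Set
$$\gamma=\frac\alpha{24},\qquad m=\Big\lceil\frac{\ln(4B^2/\delta)}{\sigma\gamma}\Big\rceil,\qquad \ell=\lceil\log_2(2m)\rceil,\qquad\Lambda=12\ell\ln\frac B\gamma,$$
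$$\eta=\frac1{9\Lambda},\qquad M=\Big\lceil\frac{3\sqrt{m\ln B}}{\eta\gamma}\Big\rceil,\qquad K=\Big\lceil\frac{\ln(16MB/\delta)}{\gamma^2}\Big\rceil.$$
Let $E$ be the least positive integer with $E\ge C_0\iota^4/\gamma$. Here $\iota=\ln(ME/(\sigma\gamma\delta))$, and $C_0$ is a sufficiently large absolute constant. Then
$$M=\tilde O\big((\ln B)^2\sigma^{-1/2}\alpha^{-3/2}\big),\qquad E=\tilde O(1/\alpha),\qquad K=\tilde O(\ln B/\alpha^2).$$
The algorithm makes $ME$ calls and $MK$ rollouts, as claimed.

To implement a call, round every $\xi_{i,a}$ down to a multiple of $\eta/(K\kappa)$, where $\kappa=\lceil4mME/\delta\rceil$. Add a common multiple of this unit to make all of them nonnegative; this does not change the maximizers. After scaling, the objective counts agreements with a finite multiset.

The *pattern* of $h$ is $(h(\tilde s_i))_{i\in[m]}$. Write $\xi(h)=\sum_i\xi_{i,h(\tilde s_i)}$, using the unrounded noise. Given base scores $G:\mathcal B\to\mathbb R$, the *leader* is the first maximizer of $G(h)+\xi(h)$ in a fixed order. Its *margin* is its lead over the best policy with a different pattern, or $\infty$ if there is none.

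For a state distribution $d$, write $R_d(h)=\Pr_{s\sim d}(h(s)=\pi^{\exp}(s))$ for the accuracy of $h$.

### B.2 Proof of Theorem 5

The proof again has three stages.

- **At stage 1**, we prove the isolation lemma.
- **At stage 2**, we show that the pool represents the distributions of all past leaders.
- **At stage 3**, we bound the leader's gains and its pattern changes in terms of each other.

#### B.2.1 Proof for Stage 1

**Lemma 10 (Isolation conditional on the winner).** Fix the anchors and any base scores. Let $g$ be the leader, and let $p=\Pr(g=h)>0$. For every $\varepsilon\in[0,1/2]$,
$$\Pr(g=h,\ \mathrm{margin}\le\varepsilon)\le12\,\ell\,\varepsilon\,p\ln(1/p).$$

*Proof.* Call $h'$ a *rival* if its pattern differs from that of $h$. Let $W(h')\subseteq[m]$ be the nonempty set of coordinates where the patterns differ. Write $x_i=\xi_{i,h(\tilde s_i)}$. The lead of $h$ over $h'$ is $\sum_{i\in W(h')}x_i$ plus terms that involve none of $x_1,\dots,x_m$.

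Score differences within a pattern are constant. Since $p>0$, the event $\{g=h\}$ coincides almost surely with the event $\mathcal C$ that $h$ has a positive lead over every rival.

Choose $j$ uniformly from $[\ell]$, and put each coordinate in a set $U$ independently with probability $2^{-j}$. For any nonempty $W\subseteq[m]$, some $j\in[\ell]$ has $\lambda=|W|2^{-j}\in(1/4,1/2]$. For that $j$,
$$\Pr(|W\cap U|=1\mid j)\ge\lambda(1-\lambda)>1/6.$$
By averaging, there is a fixed $U$ such that
$$\Pr(\mathcal C,\ \mathrm{margin}\le\varepsilon)\le6\ell\,\Pr\big(\mathcal C,\ \text{some rival with }|W(h')\cap U|=1\text{ trails by at most }\varepsilon\big).\tag{3}$$

Let $\omega$ denote all the noise except $(x_i)_{i\in U}$. For $i\in U$, the smallest lead over rivals with $W(h')\cap U=\{i\}$ has the form $x_i-\tau_i(\omega)$. Set $\tau_i=-\infty$ if there is no such rival.

Let $\phi(x)=1/(1+e^{-x})$ be the logistic distribution function, and let $p(\omega)=\Pr(\mathcal C\mid\omega)$. The event $\mathcal C$ requires $x_i>\tau_i$ for all $i\in U$. By independence,
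$$p(\omega)\le\prod_{i\in U}(1-\phi(\tau_i))\le\exp\Big(-\sum_{i\in U}\phi(\tau_i)\Big).\tag{4}$$

Now condition on all the noise except one $x_i$, with $i\in U$. The event $\mathcal C$ is either empty or a half-line $\{x_i>\tau\}$ with $\tau\ge\tau_i$. We have $\phi'=\phi(1-\phi)$ and $\phi(x+\varepsilon)\le e^\varepsilon\phi(x)\le2\phi(x)$. Therefore
$$\Pr(\tau<x_i\le\tau_i+\varepsilon)\le2\varepsilon\,\phi(\tau_i)\,(1-\phi(\tau)).$$
The last factor is the conditional probability of $\mathcal C$. Taking expectations, summing over $i$, and using (4), we obtain
$$\sum_{i\in U}\Pr(\mathcal C,\ x_i\le\tau_i+\varepsilon)\le2\varepsilon\,\mathbb E\Big[p(\omega)\sum_{i\in U}\phi(\tau_i)\Big]\le2\varepsilon\,\mathbb E\Big[p(\omega)\ln\frac1{p(\omega)}\Big].$$
By concavity, this is at most $2\varepsilon p\ln(1/p)$. Substituting into (3) proves the lemma. ∎

**Corollary 11.** For every $\psi:\mathcal B\to[0,1]$ and $\varepsilon\in[0,1/2]$,
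$$\Pr\big(\mathrm{margin}\le\varepsilon\psi(g)\big)\le\varepsilon\Lambda\,\big(\mathbb E\psi(g)+\gamma\big).$$

*Proof.* Apply Lemma 10 to each $h$ with threshold $\varepsilon\psi(h)$. Sum over $h$, using $p\ln(1/p)\le p\ln(B/\gamma)+\gamma/B$. ∎

#### B.2.2 Proof for Stage 2

Let $\bar d_t$ be the average of $d_{\pi_n}$ over phase $t$. It is $\sigma$-smooth. Let $R_t=R_{\bar d_t}$, and let $\hat R_t(h)$ be the accuracy of $h$ on the $K$ examples of that phase. Let $b_t$ be the largest value of $\hat R_t$ on the pool used in phase $t$. Define the *gain*
$$\Gamma_t(h)=\hat R_t(h)-b_t\in[-1,1].$$

For $0\le t\le M$, let $g_t(\xi)$ be the leader for the base scores $\eta\sum_{j\le t}\Gamma_j$. Let $p_t$ be its law under fresh noise. The constants $b_j$ do not affect leaders. So the exact leaders for the noise vectors of phase $t$ are conditionally independent draws from $p_{t-1}$. We call them the *draws* of phase $t$.

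**Lemma 12.** With probability at least $1-3\delta/4$, the following all hold:

1. Policies with the same pattern satisfy $|\Gamma_t(h)-\Gamma_t(h')|\le3\gamma$ for every $t$.
2. For every $t$, each draw of phases $1,\dots,t$ has $R_t\le b_t+2\gamma$. Also, $\Gamma_t\le R_t-b_t+\gamma$ on $\mathcal B$.
3. $\mathrm{Reg}(N)/K\le\max_h\sum_t\Gamma_t(h)+3\gamma M$.

*Proof.* We exclude three events, each of probability at most $\delta/4$.

First, except with probability $B^2e^{-m\sigma\gamma}$, any two policies with the same pattern disagree on $d_0$-mass at most $\sigma\gamma$. Their values of $R_t$ then differ by at most $\gamma$.

Second, apply the Azuma–Hoeffding inequality in each phase, to each base policy and to the learner. Except with probability $2M(B+1)e^{-2K\gamma^2}$, all these empirical accuracies are within $\gamma$ of the corresponding population averages.

Third, rounding changes any score difference by at most $m\eta/(K\kappa)$. By Corollary 11, a reply and its draw have different patterns with probability at most $m/\kappa$. Take a union bound over the $ME$ calls.

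Claims 1 and 2 follow directly. In each phase, Hedge has empirical average regret at most $\sqrt{\ln B/(2K)}\le\gamma$, for every loss sequence. So the learner's population accuracy in phase $t$ is at least $b_t-2\gamma$. Together with $R_t\le\hat R_t+\gamma$, this gives claim 3. ∎

The distribution $\bar d_t$ depends on the pool, so the next bound must be uniform over smooth distributions. Its proof adapts the subsampling argument of Schapire et al. (1998).

**Lemma 13.** With probability at least $1-\delta/4$, the following holds for all $t\in[M]$, all $\sigma$-smooth $d$, and all $b$. If $R_d\le b$ on every draw of phases $1,\dots,t$, then
$$\sum_{j=0}^{t-1}\mathbb E_{h\sim p_j}\big(R_d(h)-b-\gamma\big)_+^2\le\frac{4\gamma}\iota.$$

*Proof.* For a fixed set $\mathcal U\subseteq\mathcal B$, define
$$V_t(\mathcal U)=I(\text{no draw of phases }1,\dots,t\text{ lies in }\mathcal U)\,\exp\Big(E\sum_{j<t}p_j(\mathcal U)\Big).$$
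Since $(1-x)^Ee^{Ex}\le1$ on $[0,1]$, this is a supermartingale with $\mathbb EV_t(\mathcal U)\le1$.

Let $\Theta=\{\gamma,2\gamma,4\gamma,\dots\}\cap(0,1]$. For $\theta\in\Theta$, put $w=\lceil2\ln(4ME)/\theta^2\rceil$. For $\mathbf s\in\mathcal S^w$ and $i\in\{0,\dots,w\}$, let $\mathcal U(\mathbf s,i)$ contain the policies that agree with the expert on at least $i$ entries of $\mathbf s$.

Let $\bar V$ be $4/\delta$ times the number of triples $(t,\theta,i)$, so that $\ln\bar V=O(\iota)$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$,
$$\mathbb E_{\mathbf s\sim d_0^w}V_t(\mathcal U(\mathbf s,i))\le\bar V\quad\text{for all }(t,\theta,i).\tag{5}$$

Assume (5), and fix $t,d,b$ as in the statement. We bound
$$\nu_\theta=\sum_{j<t}p_j(\{h:R_d(h)\ge b+\theta\}).$$
This is zero if $b+\theta>1$. Otherwise take $i=\lceil w(b+\theta/2)\rceil$ and draw $\mathbf s\sim d^w$. By Hoeffding's inequality, a policy with $R_d\le b$ lies in $\mathcal U(\mathbf s,i)$ with probability at most $1/(4ME)$. The same bound holds for a policy with $R_d\ge b+\theta$ to lie outside it.

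Hence this set contains no draw with probability at least $3/4$. By Markov's inequality, it contains at least half of the mass $\nu_\theta$ with probability at least $1/2$. Both happen with probability at least $1/4$. Since $d^w\le\sigma^{-w}d_0^w$, inequality (5) gives
$$\tfrac14e^{E\nu_\theta/2}\le\sigma^{-w}\bar V.$$
Thus $\nu_\theta=O\big(\iota^2/(E\theta^2)\big)$.

Finally, $(x-\gamma)_+^2\le\sum_{\theta\in\Theta}4\theta^2I(x\ge\theta)$ for $x\le1$. The sum in the statement is therefore $O(\iota^3/E)$. This is at most $4\gamma/\iota$ by the choice of $E$. ∎

#### B.2.3 Proof for Stage 3

Fix a run on which the conclusions of Lemmas 12 and 13 hold. The gains $\Gamma_t$ are now fixed functions. All probabilities below are over one fresh noise vector $\xi$, shared by the leaders $g_0,\dots,g_M$.

Say that a *switch* occurs at $t$ if $g_{t-1}$ and $g_t$ have different patterns. Let $\rho_t$ be its probability.

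**Lemma 14.** For every $t\in[M]$, we have $4\rho_t\le\mathbb E|\Gamma_t(g_t)|+3\gamma$.

*Proof.* Suppose a switch occurs. Consider the lead of $g_{t-1}$ over $g_t$ before the update, and the lead of $g_t$ over $g_{t-1}$ after it. These leads sum to
$$\eta\big(\Gamma_t(g_t)-\Gamma_t(g_{t-1})\big).$$
Each is at least the corresponding margin. So either the old margin is at most $\eta|\Gamma_t(g_{t-1})|$, or the new margin is at most $\eta|\Gamma_t(g_t)|$. Corollary 11 and $\eta\Lambda=1/9$ give
$$9\rho_t\le\mathbb E|\Gamma_t(g_{t-1})|+\mathbb E|\Gamma_t(g_t)|+2\gamma.$$
By claim 1 of Lemma 12, $\mathbb E|\Gamma_t(g_{t-1})|\le\mathbb E|\Gamma_t(g_t)|+3\gamma+\rho_t$. Hence $8\rho_t\le2\,\mathbb E|\Gamma_t(g_t)|+5\gamma$. ∎

**Lemma 15.** We have $\sum_t\mathbb E\,\Gamma_t(g_t)_+\le8\gamma M+1+2\sum_t\rho_t$.

*Proof.* Define
$$Y_t=\sum_{j=0}^{t-1}\big(\Gamma_t(g_j)-4\gamma\big)_+^2.$$
By claim 2 of Lemma 12, we may apply Lemma 13 with $d=\bar d_t$ and $b=b_t+2\gamma$. The same claim gives $\Gamma_t-4\gamma\le R_t-b-\gamma$. Therefore $\mathbb EY_t\le4\gamma/\iota$.

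Let $a_t\in[t]$ be the largest $a$ such that $g_{t-a},\dots,g_{t-1}$ share a pattern. If there is no switch at $t$, each of these $a_t$ leaders has gain $\Gamma_t$ at least $\Gamma_t(g_t)-3\gamma$. In that case $\Gamma_t(g_t)\le7\gamma+\sqrt{Y_t/a_t}$. By the AM–GM inequality, in all cases
$$\Gamma_t(g_t)_+\le I(\text{switch at }t)+7\gamma+\frac{\iota Y_t}4+\frac1{\iota a_t}.$$
Each maximal run of a constant pattern contributes at most $1+\ln M\le\iota$ to $\sum_t1/a_t$. The number of such runs is at most one plus the number of switches. Summing over $t$ and taking expectations proves the lemma. ∎

*Proof of Theorem 5.* Write $x=2x_+-|x|$ and apply Lemmas 14 and 15. The switch probabilities cancel:
$$\sum_t\mathbb E\,\Gamma_t(g_t)\le\Big(16\gamma M+2+4\sum_t\rho_t\Big)-\Big(4\sum_t\rho_t-3\gamma M\Big)=19\gamma M+2.\tag{6}$$

We finish with the be-the-leader argument of Kalai and Vempala (2005). Let
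$$\Phi_t=\max_{h\in\mathcal B}\Big[\eta\sum_{j\le t}\Gamma_j(h)+\xi(h)\Big].$$
Then $\Phi_t-\Phi_{t-1}\le\eta\,\Gamma_t(g_t)$. The noise has mean zero, so $\mathbb E\Phi_M\ge\eta\max_h\sum_t\Gamma_t(h)$.

A standard logistic variable has moment generating function $\pi\lambda/\sin(\pi\lambda)$, which is at most $e^{2\lambda^2}$ for $0<\lambda\le1/2$. Since $m\ge2\ln B$, we may take $\lambda=\sqrt{\ln B/(2m)}$. This gives
$$\mathbb E\Phi_0\le\frac{\ln B}\lambda+2m\lambda\le3\sqrt{m\ln B}\le\eta\gamma M.$$
Combining these bounds with (6),
$$\max_{h\in\mathcal B}\sum_t\Gamma_t(h)\le20\gamma M+2\le21\gamma M.$$
By claim 3 of Lemma 12, $\mathrm{Reg}(N)\le24\gamma MK=\alpha N$. The conclusions of Lemmas 12 and 13 hold together with probability at least $1-\delta$, which completes the proof. ∎
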